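# ON THE CONVERGENCE OF A CONTINUOUS NEWTON-TYPE METHOD FOR WELL-POSED OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Airapetyan and Smirnova introduced a continuous Newton-type method in Hilbert space that does not invert the derivative. They proved its exponential convergence when the first two derivatives of the operator and the inverse of the first are bounded on a sufficiently large ball, and the parameter and initial data satisfy a smallness condition. We give a shorter proof of their theorem, with the same constants. It replaces their integral inequalities and the Bihari inequality by one differential inequality for a maximum of weighted norms.

**AMS Subject Classification:** 65J15, 58C15, 34G20

**Key Words:** continuous Newton method, well-posed problem, Lyapunov function, exponential convergence

## 1. Introduction

We are concerned with the equation

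$$F(x)=0,\qquad F:H_1\to H_2, \tag{1.1}$$

where $H_1$, $H_2$ are real Hilbert spaces and the Fréchet derivative $F'(x)$ has a bounded inverse near an initial approximation $x_0$. The continuous Newton method $\dot x=-[F'(x)]^{-1}F(x)$, studied by Gavurin [6], needs this inverse all along the trajectory. In [1, 2, 8] the inverse is replaced by an operator-valued unknown with its own differential equation. Airapetyan and Smirnova [3] showed that one additional vector $\xi$, which approximates $[F'(x)]^{-1}F(x)$, is enough. Their system, with a parameter $\rho>0$, is

$$\dot x=-\xi,\qquad x(0)=x_0\in H_1, \tag{1.2}$$

$$\dot\xi=-\xi-\rho F'^*(x)\{F'(x)\xi-F(x)\},\qquad \xi(0)=\xi_0\in H_1. \tag{1.3}$$

Their main result, [3, Theorem 2.2], gives explicit exponential estimates for (1.2)-(1.3). It assumes bounds for $[F']^{-1}$, $F'$, $F''$ on a sufficiently large ball and a smallness condition on $\rho$ and the initial data.

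The proof in [3], the only one we know of, starts from two coupled differential inequalities for the norms of $\xi$ and of the defect $W=F'(x)\xi-F(x)$. Most of the work lies in solving them [3, Lemma 2.1]. Both are put in integral form, one is substituted into the other, and the order of integration is changed. The resulting kernel is then estimated so that the nonlinear integral inequality of Bihari [4] applies.

The purpose of this note is to remove all of these steps. For a suitable constant $k$, the norm $\|\xi\|$ already decays at the required rate whenever it exceeds $k\|W\|$. If one follows only the larger of these two quantities, the coupling disappears. A single scalar inequality remains, and one integration of it gives exactly the constant of [3]. The same argument also permits a weaker smallness condition (Remark 2.4).

Using a maximum as a Lyapunov function is a known device for interconnected and monotone systems; see [5, 7, 9]. The defect $W$, inequalities (2.9), and the passage from decay of $\xi$ and $W$ to convergence of $x$ come from [3]. Our contribution is the argument that connects these two parts, Lemma 2.1. The proof below is self-contained apart from calculus of Lipschitz functions and the local existence and uniqueness theorem for differential equations.

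## 2. Well-Posed Problems without Monotonicity

The convergence theorem rests on the following observation.

**Lemma 2.1.** *Let $0<a<1$, $\beta>0$, $0<\sigma<1/\beta$, and $\gamma:=(1/\sigma-\beta)^{-1}$. Suppose that $p,q\ge0$ are locally Lipschitz on $[0,T)$, that $p(0),q(0)\le\sigma$, and that almost everywhere*

$$\dot p\le(1-a)(q-p),\qquad \dot q\le a\beta e^{-at}p^2. \tag{2.1}$$

*Then $p\le\gamma$ and $q\le q(0)+\beta\gamma^2$ on $[0,T)$.*

*Proof.* The function $m:=\max\{\sigma,p,q\}$ is positive and locally Lipschitz, and $m(0)=\sigma$. For almost every $t$, its derivative equals that of an entry attaining the maximum, because their difference has a minimum at $t$. By (2.1), this derivative is nonpositive if the entry is $\sigma$ or $p$, and at most $a\beta e^{-at}m^2$ if it is $q$. Hence

$$\frac1{m(t)}=\frac1\sigma-\int_0^t\frac{\dot m}{m^2}\,ds\ \ge\ \frac1\sigma-\int_0^\infty a\beta e^{-as}\,ds=\frac1\gamma .$$

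So $p\le m\le\gamma$. Now $\dot q\le a\beta\gamma^2e^{-at}$, which gives the bound for $q$. □

**Theorem 2.2** (Airapetyan and Smirnova [3]). *Let $F$ be as in (1.1), let $r,M_1,M_2,M_3>0$, and put $W_0:=F'(x_0)\xi_0-F(x_0)$. Assume the following.*

*1. On the ball $U:=\{x\in H_1:\|x-x_0\|\le r\}$ the operator $F$ is twice Fréchet differentiable, $F'(x)$ is invertible, and*

$$\|[F'(x)]^{-1}\|\le M_1,\qquad \|F'(x)\|\le M_2,\qquad \|F''(x)\|\le M_3. \tag{2.2}$$

*2. One has $0<\rho<M_1^2$ and $0<\sigma<1/\beta$, where*

$$a:=\frac{\rho}{M_1^2},\qquad k:=\frac{\rho M_2}{1-a},\qquad \beta:=\frac{kM_3}{a},\qquad \sigma:=\|\xi_0\|+k\|W_0\|. \tag{2.3}$$

*3. The radius satisfies*

$$r\ge\gamma/a,\qquad\text{where }\ \gamma:=(1/\sigma-\beta)^{-1}. \tag{2.4}$$

*Then:*

*1. Problem (1.2)-(1.3) has exactly one solution $(x(t),\xi(t))$ on $[0,+\infty)$.*

*2. As $t\to+\infty$, $x(t)$ converges to a solution $\hat x$ of (1.1).*

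*3. With $C:=\|W_0\|+M_3\gamma^2/a$, for all $t\ge0$,*

$$\|x(t)-\hat x\|\le\frac\gamma a\,e^{-at}, \tag{2.5}$$

$$\|F(x(t))\|\le e^{-t}\|F(x_0)\|+\frac{C}{1-a}\,e^{-at}, \tag{2.6}$$

$$\|F'(x(t))\xi(t)-F(x(t))\|\le Ce^{-at}. \tag{2.7}$$

*Proof.* By (2.2), the right-hand side of (1.2)-(1.3) is bounded and Lipschitz on bounded subsets of $U\times H_1$. So there is a unique maximal solution with $\|x(t)-x_0\|<r$, defined on some interval $[0,T)$.

Put $A:=F'(x(t))$ and $W:=A\xi-F(x)$. Then

$$\dot\xi=-\xi-\rho A^*W,\qquad \dot W=A(\dot\xi+\xi)-F''(x)\xi\xi=-\rho AA^*W-F''(x)\xi\xi. \tag{2.8}$$

Take inner products with $\xi$ and $W$, respectively. Using (2.2), which in particular gives $\|A^*W\|\ge\|W\|/M_1$, we find that almost everywhere

$$\frac d{dt}\|\xi\|\le-\|\xi\|+\rho M_2\|W\|,\qquad \frac d{dt}\|W\|\le-a\|W\|+M_3\|\xi\|^2. \tag{2.9}$$

(Both norms are locally Lipschitz. Where one of them vanishes and is differentiable, its derivative is zero and its inequality is trivial.)

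By (2.3), inequalities (2.9) are exactly (2.1) for $p:=e^{at}\|\xi\|$ and $q:=ke^{at}\|W\|$, and $p(0),q(0)\le\sigma$. Lemma 2.1 gives

$$\|\xi(t)\|\le\gamma e^{-at},\qquad \|W(t)\|\le Ce^{-at},\qquad 0\le t<T. \tag{2.10}$$

Suppose $T<\infty$. Since $\xi$ is bounded, so is $(\dot x,\dot\xi)$, and therefore $(x,\xi)$ has a limit at $T$. By (2.10) and (2.4), this limit satisfies $\|x(T)-x_0\|\le(\gamma/a)(1-e^{-aT})<r$. The solution then extends past $T$, a contradiction. Thus $T=\infty$, which proves conclusion 1 and (2.7).

By (2.10), $\dot x=-\xi$ is integrable on $[0,+\infty)$. So $x(t)$ has a limit $\hat x\in U$, and $\|x(t)-\hat x\|\le\int_t^\infty\gamma e^{-as}ds$, which is (2.5). Finally, $\frac d{dt}\big(e^tF(x)\big)=-e^tW$, whence

$$e^t\|F(x(t))\|\le\|F(x_0)\|+C\int_0^te^{(1-a)s}\,ds .$$

This gives (2.6), and letting $t\to+\infty$ in (2.6) shows that $F(\hat x)=0$. □

**Remark 2.3.** Theorem 2.2 is the full statement of [3, Theorem 2.2] in shorter notation. Indeed,

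$$k=\frac{\rho M_1^2M_2}{M_1^2-\rho},\qquad \beta=\frac{M_1^4M_2M_3}{M_1^2-\rho}.$$

Thus $\sigma<1/\beta$ is condition (2.28) of [3], where $\rho$ is also taken in $(0,M_1^2)$, and $\gamma$ is the number $\gamma(\rho)$ defined there by (2.29). Our (2.4) and (2.5)-(2.7) are (2.14) and (2.16)-(2.18) of [3]. The further hypothesis $\|\xi_0\|<(M_1^2M_2M_3)^{-1}$ of [3] serves only to ensure that $\sigma<1/\beta$ for all small $\rho$. It does so because $\beta\sigma\to M_1^2M_2M_3\|\xi_0\|$ as $\rho\to0$. The case $\sigma=0$, excluded in [3] by $\gamma(\rho)>0$, means $\xi_0=0$ and $F(x_0)=0$, and the solution is then constant.

**Remark 2.4.** The definition of $\sigma$ was used only to get $p(0),q(0)\le\sigma$. Hence Theorem 2.2 holds, with the same proof, for

$$\sigma:=\max\{\|\xi_0\|,\ k\|W_0\|\}.$$

When $\xi_0$ and $W_0$ are both nonzero, this weakens assumptions 2 and 3 and decreases $\gamma$ and $C$.
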